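# SEMANTIC ENTROPY CAN BE HIDDEN BY $(2K-3)$-WISE INDEPENDENT VERDICTS: MINIMAX RATES UNDER A WEAK, DEPENDENT JUDGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semantic entropy is estimated from a judge that compares $n$ sampled answers in pairs. The judge calls a pair equivalent with probability $q+\Delta$ if the two meanings agree and $q$ if they differ. With conditionally independent verdicts, estimation can succeed even when $n\Delta^2\to0$, below the threshold for recovering the meanings. We determine how much independence this takes. Fix a bound $K\ge3$ on the number of meanings, and let $(q,\Delta)$ be known, with $q$ bounded away from 0 and 1. For $n\Delta^2$ below a constant we construct a judge under which any $2K-3$ verdicts are exactly independent given the meanings, yet every estimator has worst-case risk of constant order, even if it knows the judge. The order $2K-3$ is sharp. With $\Delta=n^{-\gamma}$, the consistency threshold over $r$-wise independent judges is $\gamma=1/2$ for $2\le r\le 2K-3$, and jumps to $K/(2K-2)$ at $r=2K-2$. If the conditional mixed central moments of orders 2 to $2K-2$ are only bounded by $\eta$, the minimax squared risk at each fixed $\gamma>1/2$ is of order $\min\{1,(n^{-K}+\eta)^{1/(K-1)}/\Delta^2\}$. Under exact $r$-wise independence we also find the rate at every $\Delta$, for $r=2,3$ and for $4\le r\le2K-5$. The construction hides the true partition among decoys and cancels their low-order moments exactly.

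## 1 INTRODUCTION

Semantic entropy measures the uncertainty of a language model by the entropy of the meanings of its answers (Kuhn et al., 2023; Farquhar et al., 2024). The data are the verdicts of a pairwise judge, whose quality is summarized by a separation $\Delta$. Anonymous (2026) showed that a judge too weak to group the answers can still reveal the entropy. With three meanings, grouping fails once $\delta:=n\Delta^2\to0$, but the entropy can be estimated whenever $n^3\Delta^4\to\infty$. Yu & Liu (2026a) extended the condition to $n^K\Delta^{2K-2}\to\infty$ for $K$ meanings.

Both results assume that all verdicts are independent given the meanings. Anonymous (2026, Proposition F.6) computes the bias caused by covariances between verdicts, and leaves open whether a robust estimator can keep the rate. One might hope that dependence is harmless once those covariances vanish, or once the joint law of the errors is known.

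Neither is enough. For three meanings we give a known judge under which every triple of verdicts is conditionally independent. The moment statistics that determine the entropy are then exactly unbiased. Nevertheless no estimator is uniformly consistent anywhere below the recovery threshold. If quadruples are independent too, the whole rate of Anonymous (2026) returns.

| order of independence | consistent if and only if | minimax squared risk |
|---|---|---|
| $r=2,3$ | $\delta\to\infty$ | $\min\{1,\delta^{-1}\}$ |
| $4\le r\le 2K-5$ | $\delta\to\infty$ | $\min\{1,\delta^{-2}+n^{-1}\}$ |
| $r=2K-4,\ 2K-3$ | $\delta\to\infty$ | $1$, for $\delta\le c_1$ |
| $r\ge 2K-2$ | $n\delta^{K-1}\to\infty$ | $\min\{1,(n\delta^{K-1})^{-1/(K-1)}\}$, for $\delta\le n^{-\kappa}$ |

Table 1: The worst case over $r$-wise independent judges, up to constants. Here $c_1>0$ is a constant and $\kappa\in(0,1)$ is fixed. The lower bound in the last row is that of Yu & Liu (2026a).

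**Contributions.** We fix $K\ge3$ and take $(q,\Delta)$ known, with $q$ bounded away from 0 and 1.

- We show that $2K-2$ is the least order of independence that guarantees consistent estimation anywhere below the recovery threshold. The lower bound holds against estimators that know the judge.
- We quantify approximate independence. For $\delta\le n^{-\kappa}$, mixed moments of size $\eta$ up to any order $r\ge2K-2$ give the rate $\min\{1,(n^{-K}+\eta)^{1/(K-1)}/\Delta^2\}$.
- For $2\le r\le2K-3$ we find the limit of the minimax risk, with its constant, when $\delta\to0$ and $n\delta^{\lfloor r/2\rfloor}\to\infty$. We also prove the first two rates of Table 1 at every separation.
- As a tool, we construct bounded exchangeable arrays with arbitrarily prescribed moments on small connected graphs, at the largest possible scale.

## 2 Related work

**Semantic entropy from a weak judge.** Anonymous (2026) and Yu & Liu (2026a) give the rates for an independent judge. Our moment estimator is theirs, and so is the idea of comparing distributions near a point mass that share their first power sums. Yu & Liu (2026b) and Liu et al. (2026b) let the error rates depend on the meanings while keeping conditional independence.

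**The closest prior result.** Liu et al. (2026a) treat three meanings and an unknown additive tendency, of order $\Delta$, of each answer to be judged equivalent. The threshold then moves from $\gamma=3/4$ to $5/8$, so some estimation below the recovery threshold survives. They also show that general pair effects can keep each single verdict calibrated while making the entropy unidentifiable. Our obstruction is of a different kind. Sets of $2K-3$ verdicts have the correct law, the entropy is identifiable, and the judge is known.

**Limited independence.** Alon & Nussboim (2008) study which properties of a random graph survive when its edges are only $r$-wise independent. That $2j$-wise independence controls the variance of a degree-$j$ statistic is standard (Alon et al., 1999). Our contribution is the converse for all estimators. Alon et al. (2003) and O'Donnell & Zhao (2018) correct a law to an $r$-wise independent one when its low-degree Fourier weight is small. The weight we must cancel can be of order $n^3\Delta^4$, which diverges in the range of interest.

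**Borrowed ideas.** Varying connected subgraph densities independently goes back to Erdős et al. (1979). Our parity constraints resemble the gadget of Cai et al. (1992), and our auxiliary function is a combination of classical Riesz products. Concealing an input among random copies of two alternatives parallels the clone argument of Feldman et al. (2021).

## 3 Setup and the estimators

**Model.** The meanings $Z_1,\dots,Z_n$ are i.i.d. from a point $\theta$ of the probability simplex $\Theta_K$, and $n\ge2K$. For a pair $e=\{i,j\}$, let $W_e:=\mathbf 1\{Z_i=Z_j\}$ and let $A_e\in\{0,1\}$ be the verdict. Only $A$ is observed. The target is $H(\theta):=-\sum_c\theta_c\log\theta_c$, and $P_j:=\sum_c\theta_c^j$. We assume $q\in[q_0,1-q_0]$ for a fixed $q_0>0$, and $0<\Delta\le1-q$. Constants depend only on $(K,q_0)$ unless stated otherwise.

A *judge* is a conditional law of $A$ given $Z$. Put $\xi_e:=A_e-q-\Delta W_e$.

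**Definition.** For $r\in\{2,3,\dots,\infty\}$ and $\eta\ge0$, the class $\mathcal J(r,\eta)$ consists of the judges with $\mathbb E[\xi_e\mid Z]=0$ for every pair and
$$\Big|\mathbb E\Big[\prod_{e\in S}\xi_e\,\Big|\,Z\Big]\Big|\le\eta\qquad\text{for every set $S$ of pairs with }2\le|S|\le r .$$

Thus $\mathcal J(r,0)$ is the class of $r$-wise independent judges, and $\mathcal J(\infty,0)$ contains only the independent judge. The minimax risk is
$$R_n(r,\eta):=\inf_{\widehat H}\ \sup_{J\in\mathcal J(r,\eta)}\ \sup_{\theta\in\Theta_K}\mathbb E_{\theta,J}\big(\widehat H-H(\theta)\big)^2 .$$
Each of our lower bounds uses one judge for both hypotheses. All results therefore also hold with $\sup_J$ moved in front of the infimum, that is, when the estimator knows the judge.

**The moment estimator.** Let $Y_e:=(A_e-q)/\Delta$, and let $\widehat P_{j+1}$ be the average of $\prod_{e\in T}Y_e$ over all stars $T$ with $j$ edges. Choose $\tilde\theta\in\Theta_K$ to minimize $\max_{2\le j\le K}|P_j(\tilde\theta)-\widehat P_j|$, and return $H(\tilde\theta)$.

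**Proposition 1** (proved in Appendix A). *Under a judge in $\mathcal J(r,\eta)$, for $1\le j\le K-1$ with $2j\le r$,*
$$\mathbb E(\widehat P_{j+1}-P_{j+1})^2\le C\big[n^{-1}+(n^{-j-1}+\eta)\Delta^{-2j}\big].$$
*If $r\ge2K-2$, the moment estimator has risk at most $C\big[n^{-1}+(n^{-K}+\eta)\Delta^{2-2K}\big]^{1/(K-1)}$.*

**The fitted estimator.** With less independence we fit a labelling. For $z\in[K]^n$, identify each non-empty class $c$ with its set of answers, let $n_c$ be its size, and define the residuals
$$g_c(i):=n_c^{-1/2}\sum_{j\in c,\ j\ne i}\big(A_{ij}-q-\Delta\mathbf 1\{z_i=c\}\big).$$
For $s\in\{2,4\}$ the misfit of $z$ is
$$T_s(z):=\max_{c,c'}\ \max\Big\{\Big(\frac1{n_{c'}}\sum_{i\in c'}|g_c(i)|^s\Big)^{1/s},\ \Big|\frac1{\sqrt{n_{c'}}}\sum_{i\in c'}g_c(i)\Big|\Big\}.$$
The estimator $\widehat H_s$ is the entropy of the class frequencies of a minimizer of $T_s$.

**Theorem 2** (proved in Appendix A). *Under every judge in $\mathcal J(2,0)$, $\widehat H_2$ has risk at most $C/\delta$. Under every judge in $\mathcal J(4,0)$, $\widehat H_4$ has risk at most $C(\delta^{-2}+n^{-1})$.*

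All these estimators take values in $[0,\log K]$, so their risks are also at most $\log^2K$.

## 4 THE MINIMAX RATE BELOW THE RECOVERY THRESHOLD

### 4.1 THE RATE

Let $c_1\in(0,1]$ be a sufficiently small constant.

**Corollary 3** (proved in Appendix D). *Let $\delta\le c_1$. If $2\le r\le2K-3$, then $R_n(r,\eta)\asymp1$ for every $\eta\ge0$. If $2K-2\le r\le\infty$, then*
$$R_n(r,\eta)\asymp\min\Big\{1,\ \frac{(n^{-K}+\eta)^{1/(K-1)}}{\Delta^2}\Big\}$$
*in each of the following cases: (a) $K=3$; (b) $\eta\ge n^{-K}$; (c) $\delta\le n^{-\kappa}$ for a fixed $\kappa\in(0,1)$ and $n$ is large, with constants that also depend on $\kappa$.*

Take three meanings and $n^3\Delta^4\to\infty$. The rate $(n^3\Delta^4)^{-1/2}$ then survives exactly when $r\ge4$ and $\eta=O(n^{-3})$. Consistency survives exactly when $r\ge4$ and $\eta=o(\Delta^4)$.

The new lower bounds come from judges with a random *pair effect*. An array $X=(X_e)$ is drawn independently of the meanings, and given $(Z,X)$ the verdicts are independent with
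$$A_e\sim\mathrm{Bern}(q+\Delta W_e+X_e).\tag{1}$$
Write $\mu_X(S):=\mathbb E\prod_{e\in S}X_e$. Under (1) we have $\mathbb E[\prod_{e\in S}\xi_e\mid Z]=\mu_X(S)$. An array is *exchangeable* if its law is invariant under permutations of the answers.

**Theorem 4** (proved in Appendix D). *Let $\delta\le c_1$ and $\eta\ge n^{-K}$. There is a judge of the form (1), with $X$ exchangeable and $|X_e|\le C\sqrt\delta$, that lies in both $\mathcal J(2K-3,0)$ and $\mathcal J(\infty,\eta)$, and under which*
$$\inf_{\widehat H}\sup_{\theta\in\Theta_K}\mathbb E_\theta\big(\widehat H-H(\theta)\big)^2\ \ge\ c\min\{1,\ \eta^{1/(K-1)}\Delta^{-2}\}.$$

**Proposition 5** (proved in Appendix D). *Fix $r$, and let $n\to\infty$ along any admissible sequence $(q_n,\Delta_n)$. For $2\le r\le2K-3$, $R_n(r,0)\to0$ if and only if $n\Delta_n^2\to\infty$. For $r\ge2K-2$, $R_n(r,0)\to0$ if and only if $n^K\Delta_n^{2K-2}\to\infty$.*

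### 4.2 WHERE THE ORDER $2K-2$ COMES FROM

Take two distributions $\theta^0,\theta^1$ with different entropies and the same $P_2,\dots,P_{k+1}$. Such a pair exists for $k=K-2$.

**Decoys.** The judge draws $2m$ false partitions and adds each to the verdict probabilities at the strength of the true one. A uniformly random number $N\in\{0,\dots,2m\}$ of them follow $\theta^1$, and the rest follow $\theta^0$. The true partition changes the total count of type $\theta^1$ from $N$ to either $N$ or $N+1$. These two counts are at total variation distance $1/(2m+1)$.

**Cancelling the average.** The decoys correlate the verdicts. We add an independent array that cancels the moments of exactly $m$ decoys of each type. This requires negative correlations between pairs that share an answer, which no model with i.i.d. answer-level effects provides. The next theorem supplies the array.

We identify a graph without isolated vertices with its edge set $S$. A function $f$ on graphs with at most $L$ edges is *multiplicative* if it is invariant under isomorphism, $f(\emptyset)=1$, and $f(S)$ is the product of its values on the connected components of $S$.

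**Theorem 6** (proved in Appendix B). *For every $L\ge1$ there is a constant $C_L$ with the following property. Let $f$ be multiplicative, with $|f(S)|\le\lambda^{|S|}$ for connected $S$. Then for every $n\ge2$ there is an exchangeable array $D$ such that*
$$\mu_D(S)=f(S)\ \text{ for }|S|\le L,\qquad|\mu_D(S)|\le(C_L\lambda)^{|S|}\ \text{ for all }S,\qquad|D_e|\le C_L\lambda\sqrt n .$$

No positivity is required of $f$. The factor $\sqrt n$ cannot be reduced for $L\ge2$: if $f=-\lambda^2$ on the path with two edges, then $\mathbb E(\sum_jD_{1j})^2\ge0$ forces $\mathbb ED_e^2\ge(n-2)\lambda^2$. Decoys of strength $\Delta$ can therefore be cancelled by an array of size $O(\Delta\sqrt n)$. This fits inside a probability when $n\Delta^2$ is small, which is why the example reaches up to the recovery threshold.

**The factor two.** The two types of decoy have equal moments on graphs with at most $k$ edges. After the cancellation, their difference enters at first order with coefficient $N-m$, whose mean is zero. A second-order term needs two edge-disjoint subgraphs with at least $k+1$ edges each. All moments on $1$ to $2k+1$ edges therefore vanish, and $2k+1=2K-3$.

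## 5 Estimation with less independence

### 5.1 What remains estimable below the threshold

Let $\omega_{K,k}$ be the largest difference in entropy between two points of $\Theta_K$ with the same $P_2,\dots,P_{k+1}$.

**Theorem 7** (proved in Appendix D). *Let $2\le r\le2K-3$ and $k:=\lfloor r/2\rfloor$. If $\delta\to0$ and $n\delta^k\to\infty$, then $R_n(r,0)\to\omega_{K,k}^2/4>0$.*

The same limit formula holds for any continuous functional of $\theta$, with the same proof. In this regime, such a functional is uniformly consistently estimable exactly when it is a function of $P_2,\dots,P_{k+1}$. The power sums $P_{k+2},\dots,P_{r+1}$ have unbiased estimators, but these give no asymptotic gain in the worst case. For $r=2,3$, an estimator that uses only the fraction of positive verdicts is asymptotically minimax.

### 5.2 The rate at every separation

**Theorem 8** (proved in Appendix D). *For every $0<\Delta\le1-q$,*
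$$R_n(r,0)\asymp\begin{cases}\min\{1,\ \delta^{-1}\},&r=2,3,\\ \min\{1,\ \delta^{-2}+n^{-1}\},&4\le r\le2K-5.\end{cases}$$

The two lower bounds use the decoys differently. In the first, the judge applies them to all answers with probability of order $1/\delta$. In the second, it applies them to a group of rare meanings with total mass of order $1/\delta$.

## 6 Conclusion

Estimation of semantic entropy below the recovery threshold rests on the joint law of $2K-2$ verdicts at a time. A guarantee about smaller sets, even an exact one, does not make the entropy estimable there. At order $2K-2$, the dependence that can be tolerated at no cost in rate is of size $n^{-K}$, under the conditions of Corollary 3.

**Limitations.** Our judges are constructed worst cases. They depend on $(n,\Delta)$, they couple verdicts on disjoint pairs, and we make no claim that a deployed judge behaves this way. The number of meanings is fixed and the constants are not evaluated. The fitted estimator searches over all labellings. For $r\ge\max\{4,2K-4\}$ we do not determine the rate above the recovery threshold.

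## A PROOFS FOR THE UPPER BOUNDS

Put $p_\theta(u):=\prod_c(u+\theta_c)$. We use the identity
$$H(\theta)-H(\theta')=\int_0^\infty\log\frac{p_\theta(u)}{p_{\theta'}(u)}\,du,\qquad\theta,\theta'\in\Theta_K,\tag{2}$$
of Jozsa & Mitchison (2015), in the form given by Yu & Liu (2026a, Remark 2).

### A.1 Proof of Proposition 1

Steps 1 and 3 follow the known analysis of the independent judge.

*Step 1 (the independent judge).* Here $\widehat P_{j+1}$ is unbiased, and products over vertex-disjoint stars are independent. Two stars with $w\ge1$ common vertices have at most $w-1$ common edges. Since $|Y_e|\le1/\Delta$ and $\mathbb E[Y_e\mid Z]\in\{0,1\}$, their covariance is $O(\Delta^{-2(w-1)})$. Such pairs of stars form a fraction $O(n^{-w})$ of all pairs. The variance is thus at most $Cn^{-1}\sum_{a=0}^j\delta^{-a}\le C'(n^{-1}+n^{-j-1}\Delta^{-2j})$.

*Step 2 (dependence).* The square $(\widehat P_{j+1}-P_{j+1})^2$ is an average of functions of at most $2j$ verdicts, each bounded by $4\Delta^{-2j}$. Given $Z$, expand such a function as a multilinear polynomial in the $\xi_e$. Its constant term is its conditional mean under the independent judge. Its other coefficients are $O(\Delta^{-2j})$, and their monomials have conditional means at most $\eta$ in absolute value. This proves the first bound.

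*Step 3 (the entropy).* Let $d:=\max_{j\le K}|P_j(\tilde\theta)-P_j(\theta)|\le1$. By the choice of $\tilde\theta$ we have $d\le2\max_j|\widehat P_j-P_j|$. By Newton's identities, $p_{\tilde\theta}-p_\theta$ has degree at most $K-2$ and coefficients $O(d)$. Both polynomials are at least $u^{K-1}(1+u)$. Since $K\ge3$, (2) gives
$$|H(\tilde\theta)-H(\theta)|\le\int_0^1\log\Big(1+\frac{Cd}{u^{K-1}}\Big)du+\int_1^\infty\frac{Cd}{u^2}\,du\le C'd^{1/(K-1)}.$$
Square this and apply Jensen's inequality, $\mathbb Ed^{2/(K-1)}\le(\mathbb Ed^2)^{1/(K-1)}$. □

### A.2 Proof of Theorem 2

*Step 1 (the true labelling fits).* Let $t:=T_s(Z)$. For $z=Z$, each $g_c(i)$ and each $n_{c'}^{-1/2}\sum_{i\in c'}g_c(i)$ has the form $\sum_ew_e\xi_e$ with $\sum_ew_e^2\le2$. By $s$-wise independence its $s$-th moment is bounded, so $\mathbb Et^s\le C$. The minimizer $\hat z$ has $T_s(\hat z)\le t$.

Let $\nu,\hat\nu$ be the class frequencies of $Z,\hat z$, and let $g,\hat g$ be their residuals. Write $\langle\cdot\rangle$ for the average over $i\in[n]$, and put
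$$a_i:=\nu_{Z_i},\qquad b_i:=\hat\nu_{\hat z_i},\qquad u_i:=\tfrac12\log(a_i/b_i).$$
Then $H(\hat\nu)-H(\nu)=\langle2u\rangle$, and
$$\langle1/a\rangle,\ \langle1/b\rangle\le K,\qquad\langle|g_c|^s/a\rangle,\ \langle|\hat g_c|^s/b\rangle\le Kt^s.\tag{3}$$

*Step 2 (summing in two orders).* Set $Y_{ii}:=1$. By the definition of the residuals,
$$\frac1n\sum_{j\in c}Y_{ij}=\nu_c\mathbf 1\{Z_i=c\}+\sqrt{\nu_c/\delta}\;g_c(i),$$
and likewise for $\hat z$. Let $h$ satisfy $|h|,|h'|\le1$, and put $\varphi(x,y):=h(\frac12\log\frac xy)/\sqrt{xy}$. Evaluate $n^{-2}\sum_{i,j}Y_{ij}\varphi(a_j,b_i)$ first by grouping $j$ into true classes, and then by grouping $i$ into fitted classes. Since $Y$ is symmetric and $(a_i-b_i)\varphi(a_i,b_i)=2h(u_i)\sinh u_i$, equating the results gives
$$\langle2h(u)\sinh u\rangle=\delta^{-1/2}\sum_c\sqrt{\hat\nu_c}\,\langle\hat g_c\,\varphi(a,\hat\nu_c)\rangle-\delta^{-1/2}\sum_c\sqrt{\nu_c}\,\langle g_c\,\varphi(\nu_c,b)\rangle.$$

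The map $y\mapsto\sqrt{\nu_c}\,\varphi(\nu_c,y)$ is bounded by $y^{-1/2}$ and its derivative by $y^{-3/2}$. Replacing $b_i$ by $a_i$ therefore changes it by at most $2|a_i^{-1/2}-b_i^{-1/2}|$. After this replacement it is constant on true classes, so the second part of $T_s$ gives $\sqrt{\nu_c}\,|\langle g_c\,\varphi(\nu_c,a)\rangle|\le Kt/\sqrt n$. The sum over fitted classes is treated symmetrically. Hence
$$|\langle2h(u)\sinh u\rangle|\le\frac{2K^2t}{\sqrt{n\delta}}+\frac{4KQ}{\sqrt\delta},\tag{4}$$
where $Q$ is the maximum of $\langle|g|\,|a^{-1/2}-b^{-1/2}|\rangle$ over all the residual vectors $g_c$ and $\hat g_c$.

The choice $h(u)=u/\sinh u$ is allowed, because $0<h\le1$ and $|h'/h|=|1/u-\coth u|\le1$. With it, the left side of (4) is $|H(\hat\nu)-H(\nu)|$.

*Step 3 (the case $s=2$).* Cauchy–Schwarz, $\langle g^2\rangle\le t^2$ and (3) give $Q\le\sqrt{2K}\,t$. So $|H(\hat\nu)-H(\nu)|\le Ct/\sqrt\delta$.

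*Step 4 (the case $s=4$).* Put $V:=\langle4\sinh^2(u/2)\rangle$. We have $|a^{-1/2}-b^{-1/2}|=2|\sinh(u/2)|\,(ab)^{-1/4}$. Hölder's inequality with exponents $(4,4,2)$ and (3) give $Q\le t\sqrt{KV}$.

Apply (4) with $h(u)=\tanh(u/2)$, for which the left side is $V$. As $\delta\le n$, this gives $V\le C(t/\delta+t\sqrt{V/\delta})$, and so $V\le C(1+t^2)/\delta$. Applying (4) again with $h(u)=u/\sinh u$ gives $|H(\hat\nu)-H(\nu)|\le C(1+t^2)/\delta$.

*Step 5 (sampling error).* For $\theta_c>0$, the inequality $|\log(x/y)|\le|x-y|/\sqrt{xy}$ gives $|\nu_c\log\nu_c-\theta_c\log\theta_c|\le2|\nu_c-\theta_c|/\sqrt{\theta_c}$. Hence $\mathbb E(H(\nu)-H(\theta))^2\le4K^2/n$. Combine this with Step 3 or Step 4, using $\mathbb Et^s\le C$ and $1/n\le1/\delta$. □

## B ARRAYS WITH PRESCRIBED MOMENTS

### B.1 Convolution

For functions on graphs with at most $L$ edges, put
$$(f*g)(S):=\sum_{T\subseteq S}f(T)\,g(S\setminus T).$$
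This product is commutative and associative, with unit $\iota(S):=\mathbf 1\{S=\emptyset\}$. Powers below are convolution powers. We use three facts.

- For independent arrays, $\mu_{X+X'}=\mu_X*\mu_{X'}$.
- If $u(\emptyset)=0$, then $u^{L+1}=0$. Hence $(\iota+u)^j=\sum_{l=0}^L\binom jlu^l$ for every integer $j$, negative ones included.
- The multiplicative functions form a group. They are closed under $*$ because a subset of a vertex-disjoint union splits uniquely. To invert $f$, define a multiplicative $g$ by solving $(f*g)(S)=0$ for $g(S)$ on connected $S$, in order of size. Then $f*g$ is multiplicative and vanishes on connected graphs, so it equals $\iota$.

### B.2 Proof of Theorem 6

We may assume $\lambda>0$, since otherwise $D=0$ works. Let $\mathcal C$ be the finite set of isomorphism types of connected graphs with 1 to $L$ edges.

*Step 1 (a bounded function that is linear up to degree $L$).* Solve the Vandermonde system $\sum_{l=0}^Lw_l(l/L)^j=\mathbf 1\{j=1\}$, $0\le j\le L$, and put $b:=1/(2\sum_l|w_l|)$. For a vector $x$ of at most $n$ signs, define
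$$\psi(x):=b\sum_{l=0}^Lw_l\,\mathrm{Im}\prod_j\Big(1+\frac{\mathrm i\,l\,x_j}{L\sqrt n}\Big).$$
Each product has modulus at most $\sqrt e<2$, so $|\psi|\le1$. In the multilinear expansion of $\psi$, every coefficient of degree 1 equals $b/\sqrt n$, and those of degrees $0,2,3,\dots,L$ vanish. A coefficient of any degree $j$ is at most $n^{-j/2}$ in absolute value. None of this depends on the length of $x$.

*Step 2 (one array for each connected graph).* Fix $F\in\mathcal C$ and $\alpha\in[-1,1]$. Number the vertices of $F$ as $1,\dots,v$ so that each $t\ge2$ has a smaller neighbour. Let $\mathrm{In}(t)$ and $\mathrm{Out}(t)$ be the sets of smaller and larger neighbours of $t$. Call $t$ a *sink* if $\mathrm{Out}(t)=\emptyset$.

Give the answers i.i.d. marks, as follows. Answer $i$ has a uniform *position* $\ell_i\in[v]$ and uniform signs $\chi_{i,u}$ for $u\in\mathrm{In}(\ell_i)$. If $\ell_i$ is a sink, the signs are conditioned to have product 1. Put $\sigma_i:=\alpha$ if $\ell_i=1$, and $\sigma_i:=\prod_u\chi_{i,u}$ otherwise.

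If $\ell_j\in\mathrm{Out}(\ell_i)$, say that $i$ *owns* the pair $\{i,j\}$ and that $j$ *receives* it. Given the marks, draw an array $G$ of signs. Pairs with no owner get independent uniform signs. Independently for each $i$ whose position $t$ is not a sink, the pairs owned by $i$ get signs with density
$$1+\sigma_i\prod_{t'\in\mathrm{Out}(t)}\psi\big((G_{ij}\chi_{j,t})_{j:\,\ell_j=t'}\big)\tag{5}$$
relative to the uniform law. This is a probability density, because $|\psi|\le1$, $\psi$ has mean zero, and the factors involve disjoint sets of pairs. The array $G$ is exchangeable.

*Step 3 (its moments).* Given the marks, the mean of $\prod_{e\in S}G_e$ is zero if some edge of $S$ has no owner. Otherwise it is a product of multilinear coefficients of the densities (5). By Step 1,
$$|\mu_G(S)|\le n^{-|S|/2}\quad\text{for every }S.\tag{6}$$

Now let $|S|\le L$. Call a vertex of $S$ *active* if it owns an edge of $S$. Call the positions *admissible* if every edge of $S$ has an owner, and every active $i$ owns exactly one edge of $S$ towards each position in $\mathrm{Out}(\ell_i)$. By Step 1, only admissible positions contribute, and $\mu_G(S)=(b/\sqrt n)^{|S|}g_{F,\alpha}(S)$ with
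$$g_{F,\alpha}(S):=\mathbb E\Big[\mathbf 1\{\text{admissible}\}\prod_{i\text{ active}}\sigma_i\prod_{\{i,j\}\in S,\ i\text{ owner}}\chi_{j,\ell_i}\Big].$$
This expectation involves only the i.i.d. marks of the vertices of $S$. It therefore defines a multiplicative function that does not depend on $n$. It is a polynomial in $\alpha$.

*Step 4 (the first two coefficients in $\alpha$).* We claim that for non-empty $S$,
$$g_{F,\alpha}(S)=\alpha\,v^{-v}\,|\mathrm{Aut}(F)|\,\mathbf 1\{S\cong F\}+O(\alpha^2).\tag{7}$$

Fix admissible positions. The expectation over the signs factorizes over the vertices of $S$. A vertex at position 1 is necessarily active and contributes $\alpha$. Consider a vertex at position $t\ge2$ that receives exactly one edge from each position in a set $U\subseteq\mathrm{In}(t)$, and no others. Its factor is as follows.

- If it is active, the factor is $\mathbf 1\{U=\mathrm{In}(t)\}$.
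- If it is inactive, then $U\ne\emptyset$, since $S$ has no isolated vertex. The factor is $\mathbf 1\{U=\mathrm{In}(t)\}$ if $t$ is a sink, and 0 otherwise.

If no vertex has position 1, a vertex of smallest position receives nothing and contributes 0. So the constant coefficient vanishes.

Suppose that exactly one vertex has position 1 and that the product is non-zero. We show by induction on $t$ that exactly one vertex has position $t$, and that it is active unless $t$ is a sink. By the induction hypothesis and admissibility, exactly one edge arrives at position $t$ from each position in the non-empty set $\mathrm{In}(t)$. By the two cases above, every vertex at position $t$ must receive all of these edges, and must be active unless $t$ is a sink. This completes the induction.

The positions thus form an isomorphism from $S$ to $F$. Conversely, each such isomorphism has probability $v^{-v}$ and contributes $\alpha$. This proves (7).

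*Step 5 (solving for the moments).* For $\boldsymbol\alpha\in[-1,1]^{\mathcal C}$, let $g_{\boldsymbol\alpha}$ be the convolution of the functions $g_{F,\alpha_F}$ over $F\in\mathcal C$. By (7), the polynomial map $\boldsymbol\alpha\mapsto(g_{\boldsymbol\alpha}(S))_{S\in\mathcal C}$ sends 0 to 0, and its Jacobian there is diagonal with positive entries. By the inverse function theorem its image contains a cube $[-\rho,\rho]^{\mathcal C}$, where $\rho\in(0,1]$ depends only on $L$.

Choose $\boldsymbol\alpha$ with $g_{\boldsymbol\alpha}(S)=(\rho/\lambda)^{|S|}f(S)$ on $\mathcal C$. By multiplicativity this holds whenever $|S|\le L$. Draw the corresponding arrays $G^F$ independently, and put
$$D:=\frac{\lambda\sqrt n}{b\rho}\sum_{F\in\mathcal C}G^F .$$
Then $\mu_D(S)=f(S)$ for $|S|\le L$. The other two bounds hold with $C_L:=|\mathcal C|/(b\rho)$, by (6) and $|G_e^F|=1$. □

## C THE HIDING JUDGE

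**Lemma C.1.** *Fix $k,m\ge1$ and $L\ge2k+1$. Let $\theta^0,\theta^1$ have the same $P_2,\dots,P_{k+1}$, and put $\beta:=1-P_2$ and $d:=\max_{j\le L+1}|P_j(\theta^0)-P_j(\theta^1)|$. For every $n\ge2$ there is an exchangeable array $X$ such that, with $C$ depending only on $(L,m)$:*

1. *$\mu_X(S)=0$ for $1\le|S|\le2k+1$.*
2. *$|\mu_X(S)|\le Cd^2\Delta^{|S|}$ for $1\le|S|\le L$, and $|\mu_X(S)|\le(C\Delta)^{|S|}$ for every $S$.*
3. *$|X_e|\le2m\Delta+C\beta^{1/L}\sqrt\delta$.*
4. *If the bound in part 3 is at most $q_0-\Delta$, then (1) defines a judge. Under it, the laws of $A$ at $\theta^0$ and $\theta^1$ are within total variation $1/(2m+1)$.*

*Proof. Step 1 (decoys).* For $a\in\{0,1\}$, a *decoy of type $a$* is an array $(\mathbf 1\{Z'_i=Z'_j\}-P_2)_{i<j}$, where the $Z_i'$ are fresh i.i.d. draws from $\theta^a$. Its moment function $f_a$ is multiplicative, and
$$f_a(S)=\sum_{T\subseteq S}(-P_2)^{|S\setminus T|}\prod_{\Gamma}P_{v(\Gamma)}(\theta^a),$$
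where $\Gamma$ runs over the components of $T$ and $v(\Gamma)$ is the number of vertices. A connected graph with at most $k$ edges has at most $k+1$ vertices. Hence $f_1-f_0$ vanishes for $|S|\le k$, and it is $O(d)$ for $|S|\le L$. For non-empty $S$ we also have $|f_a(S)|\le\mathbb E|W_e-P_2|\le2\beta$.

*Step 2 (the array).* The function $f:=(f_0*f_1)^{-m}$ is multiplicative. By the binomial expansion, $|f(S)|\le C\beta\le(C\beta^{1/L})^{|S|}$ for $1\le|S|\le L$. Let $D$ be the array that Theorem 6 gives for $f$.

Independently of $D$, draw $N$ uniformly from $\{0,\dots,2m\}$. Then draw independent decoys $U_1,\dots,U_{2m}$, of which $N$ have type 1 and the rest type 0. Put
$$X:=\Delta\,(D+U_1+\dots+U_{2m}).$$
Part 3 and the second bound of part 2 follow from Theorem 6, since decoy entries lie in $[-1,1]$.

*Step 3 (the moments).* Put $u:=(f_1-f_0)*f_0^{-1}$, which vanishes for $|S|\le k$ and is $O(d)$. For $|S|\le L$,
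$$\Delta^{-|S|}\mu_X(S)=\mathbb E\big(f*f_1^N*f_0^{2m-N}\big)(S)=\mathbb E\,(\iota+u)^{N-m}(S)=\sum_{l=0}^L\mathbb E\binom{N-m}l\,u^l(S).$$
The term $l=0$ is $\iota(S)$, and the term $l=1$ vanishes because $\mathbb EN=m$. For $l\ge2$, the function $u^l$ vanishes when $|S|\le2k+1$ and is $O(d^2)$. This proves part 1 and the first bound of part 2.

*Step 4 (total variation).* The hypothesis of part 4 keeps all probabilities in $[0,1]$. The array of verdict probabilities is
$$q+\Delta P_2+\Delta D+\Delta\big[(W-P_2)+U_1+\dots+U_{2m}\big].$$
Under $\theta^a$, the bracket is a sum of $2m+1$ decoys, independent given $N$, of which $N+a$ have type 1. So $A$ is generated from $N+a$ by a kernel that does not depend on $a$. The total variation distance between $N$ and $N+1$ is $1/(2m+1)$. □

The next lemma shifts the constant term of $p_\theta$, as Yu & Liu (2026a) do.

**Lemma C.2.** *For $0<\varepsilon\le K^{-2}$ there are $\theta^0,\theta^1\in\Theta_K$ with the same $P_2,\dots,P_{K-1}$ such that*
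$$H(\theta^1)-H(\theta^0)\ge c\varepsilon,\qquad1-P_2\le K^2\varepsilon,\qquad\max_{j\le2K}|P_j(\theta^0)-P_j(\theta^1)|\le C\varepsilon^{K-1}.$$

*Proof.* Let $\theta^0$ have coordinates $0,\varepsilon,\dots,(K-2)\varepsilon$ and $1-\binom{K-1}2\varepsilon$. The bound on $1-P_2$ follows from the last coordinate. Put $\tau:=\frac14(\varepsilon/2)^{K-1}$.

At $u=-(j+\frac12)\varepsilon$, for $0\le j\le K-2$, the polynomial $p_{\theta^0}$ has sign $(-1)^{j+1}$ and modulus at least $2\tau$. So $p_{\theta^0}+\tau$ has the same signs there, is positive at 0, and has sign $(-1)^K$ near $-\infty$. It therefore has $K$ negative roots, which sum to $-1$, and it equals $p_{\theta^1}$ for some $\theta^1\in\Theta_K$.

Only the last elementary symmetric polynomial has changed, and it has changed by $\tau$. Newton's identities give both claims about power sums. Finally $p_{\theta^0}(u)\le2(K\varepsilon)^{K-1}$ on $(0,\varepsilon]$, so (2) gives
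$$H(\theta^1)-H(\theta^0)\ge\int_0^\varepsilon\log\Big(1+\frac\tau{p_{\theta^0}(u)}\Big)du\ge c\varepsilon.\qquad\square$$

## D PROOFS OF THE MINIMAX RESULTS

We use Le Cam's two-point bound in the following form. If two parameters differ in entropy by $\omega$ and their laws are at total variation distance $\mathrm{TV}$, then every estimator has risk at least
$$(1-\mathrm{TV})\,\omega^2/4\tag{8}$$
at one of them. This follows by integrating $x^2+(x-\omega)^2\ge\omega^2/2$ against the minimum of the two laws.

**Proof of Theorem 4.** Put $\varepsilon:=c'\min\{1,\eta^{1/(2K-2)}/\Delta\}$, with $c'\le K^{-2}$ small. Apply Lemma C.1 to the pair of Lemma C.2, with $k=K-2$, $m=1$ and $L=2K-1$. Since $\Delta\le\sqrt\delta$, we have $|X_e|\le C\sqrt\delta$, and part 4 applies once $c_1$ is small.

By part 1 the judge lies in $\mathcal J(2K-3,0)$. For $2K-2\le|S|\le2K-1$, part 2 gives $|\mu_X(S)|\le C(\varepsilon\Delta)^{2K-2}\le\eta$ once $c'$ is small. For $|S|\ge2K$ it gives $|\mu_X(S)|\le(C^2\delta/n)^{|S|/2}\le n^{-K}\le\eta$ once $c_1$ is small. So the judge also lies in $\mathcal J(\infty,\eta)$. The total variation is at most $1/3$, and (8) gives a risk of at least $c\varepsilon^2$. □

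**Proof of Corollary 3.** For $r\le2K-3$, use Theorem 4 with $\eta=1$ and the inclusion $\mathcal J(2K-3,0)\subseteq\mathcal J(r,\eta)$.

Let $r\ge2K-2$. The upper bound is Proposition 1, because $n^{-1}\le n^{-K}\Delta^{2-2K}$ when $\delta\le1$. For $\eta\ge n^{-K}$ the lower bound is Theorem 4. For $\eta<n^{-K}$ we use the independent judge, whose minimax risk is at least $c\min\{1,(n^K\Delta^{2K-2})^{-1/(K-1)}\}$. In case (a) this is Corollary 3 of Anonymous (2026), after decreasing $c_1$ if necessary. In case (c) it is Corollary 1(i) of Yu & Liu (2026a). □

**Proof of Proposition 5.** Sufficiency follows from Theorem 2 for $r\le2K-3$, and from Proposition 1 for $r\ge2K-2$. In the latter case, $n^K\Delta_n^{2K-2}\to\infty$ is necessary already for the independent judge (Yu & Liu, 2026a, Corollary 1(ii)).

Now let $r\le2K-3$, and suppose $n\Delta_n^2\le B$ along a subsequence. Use Lemma C.1 with $k=K-2$, $m=1$ and $L=2K-3$, on the pair of Lemma C.2. Fix $\varepsilon$ so small that $C(K^2\varepsilon)^{1/L}\sqrt B\le q_0/2$. Since $\Delta_n\to0$ on the subsequence, part 4 eventually applies. By (8) the risk then stays above $c\varepsilon^2$. □

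**Proof of Theorem 7.** By compactness some pair attains $\omega:=\omega_{K,k}$, and $\omega>0$ by Lemma C.2. Apply Lemma C.1 to this pair with $L=2k+1\ge r$ and any fixed $m$. Since $\delta\to0$, part 4 eventually applies, and (8) gives $\liminf R_n(r,0)\ge\frac{2m}{2m+1}\,\omega^2/4$. Let $m\to\infty$.

For the upper bound, Proposition 1 and $n\delta^k\to\infty$ give a sequence $t_n\to0$ such that $\max_{2\le j\le k+1}|\widehat P_j-P_j|\le t_n$ with probability tending to one, uniformly over $\theta$ and the judge. Consider the distributions whose $P_2,\dots,P_{k+1}$ are within $t_n$ of the estimates. Return the midpoint of the range of $H$ over this set, or 0 if the set is empty. By compactness and continuity, the range has length at most $\omega+o(1)$, uniformly in the data. The risk is therefore at most $\omega^2/4+o(1)$. □

**Proof of Theorem 8.** The upper bounds are Theorem 2.

*Step 1 (the term $1/n$).* Under the independent judge, $A$ is a randomized function of $Z$. Compare $(\frac14,\frac34)$ with $(\frac14+c/\sqrt n,\frac34-c/\sqrt n)$, padded with zeros. For small $c$ the two laws of $Z$ are within total variation $1/2$, by Pinsker's inequality, and the entropies differ by order $n^{-1/2}$. So $R_n(r,0)\ge c'/n$ for every $r$.

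*Step 2 (the case $r\le3$).* If $\Delta>q_0/4$, then $1/\delta\le C/n$ and Step 1 suffices. Otherwise, fix a pair from Lemma C.2 with $\varepsilon=K^{-2}$. Draw $N,U_1,U_2$ as in Lemma C.1 with $m=1$. Independently draw $I\in\{0,\pm1\}$ with $\mathbb P(I=1)=\mathbb P(I=-1)=\pi/2$, where $\pi:=\min\{1,c/\delta\}$.

The array $I(U_1+U_2)$ has zero moments on graphs with one or three edges, by the symmetry of $I$. Its moment on two disjoint edges is also zero, because given $N$ the entries of $U_1+U_2$ there are independent and centred. On the path with two edges its moment is $\pi w$, where $w:=\sum_a(P_3(\theta^a)-P_2^2)\in[0,1]$.

For $L=3$, the convolution inverse of this moment function is thus the multiplicative function equal to $-\pi w$ on that path and to zero on all other connected graphs. Theorem 6 realizes it by an independent array $D$ with $|D_e|\le C\sqrt{\pi n}$. Put $X:=\Delta(D+I(U_1+U_2))$. For small $c$ we have $|X_e|\le3q_0/4$, so (1) defines a judge in $\mathcal J(3,0)$.

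Given $I=1$, Step 4 of Lemma C.1 bounds the total variation by $1/3$. Overall it is therefore at most $1-\pi/3$, and (8) gives a risk of at least $c'\pi$.

*Step 3 (the case $4\le r\le2K-5$).* By Lemma C.2 for $K-1$ meanings, fix $\phi^0,\phi^1\in\Theta_{K-1}$ with the same $P_2,\dots,P_{K-2}$ and an entropy gap $\omega>0$. Use Lemma C.1 with $k=K-3$, $m=1$ and $L=2K-5$. There is a constant $c_2>0$ such that its part 4 applies to any number $n'\ge2$ of answers with $n'\Delta^2\le c_2$.

Put $\varepsilon:=\min\{1,c_2/(3\delta)\}$ and $\theta^a:=(\varepsilon\phi^a,1-\varepsilon)$. The entropies differ by $\varepsilon\omega$. Let $M$ be the set of answers whose meaning is not $K$. If $2\le|M|\le c_2/\Delta^2$, the judge adds the array of Lemma C.1, built for $|M|$ answers, to the pairs inside $M$. In all other cases, and on all other pairs, it adds nothing. This judge lies in $\mathcal J(2K-5,0)$.

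The set $M$ has the same law under both hypotheses. Given $M$, the verdicts not inside $M$ have the same law under both, and they are independent of those inside. The meanings inside $M$ are i.i.d. from $\phi^a$. So the conditional total variation is at most $1/3$ whenever $|M|\Delta^2\le c_2$. By Markov's inequality this condition fails with probability at most $1/3$. The total variation is thus at most $2/3$, and (8) gives a risk of at least $c\min\{1,\delta^{-2}\}$. Together with Step 1 this completes the proof. □
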